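# Polylogarithmic tightness of affine decision rules for robust network flows with interval uncertainty and nested information

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Affinely Adjustable Robust Counterpart (AARC) of a multi-stage uncertain linear program gains tractability by admitting only affine decision rules. We bound the loss when the adjustable variables are flows in a single-commodity network, with arbitrary topology, arc bounds and linear costs, and the node demands vary in independent intervals. Suppose the information bases are nested. Then every here-and-now decision supported by arbitrary rules at uncertainty level $\Omega\rho$ is supported by affine rules at level $\rho$, where $\Omega=O(\log^2S)$ and $S$ counts nodes, arcs and uncertain parameters. The exponent is optimal: some instances require $\Omega\ge c(\log S/\log\log S)^2$. If information arrives on $T$ dates, the worst-case factor over all networks lies between $T/2$ and $2T+1$. For non-nested information of width $w$ the factor is $O(\sqrt w\log^2S)$, and $\sqrt w$ is necessary. For uncertain transfers between pairs of nodes we obtain $O(\sqrt w\log^4S)$.

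**Key words.** Adjustable robust counterpart – affine decision rules – information basis – network flows – inventory management – metric embeddings

## 1. Introduction

**The cost of affine rules.** Ben-Tal, Goryashko, Guslitzer and Nemirovski [3] introduced the Adjustable Robust Counterpart (ARC) of an uncertain LP, in which each variable may depend on a prescribed part of the data. Since the ARC is intractable in general, they restricted these dependencies to be affine. The resulting AARC performed very well on a production–inventory problem whose state space was already too large for accurate Dynamic Programming. They gave no bound on the loss caused by the restriction. For general LPs the loss can be a power of the dimension.

*Example 1.1.* Let $H$ be an $L\times L$ Hadamard matrix, and consider
$$-v\le H\xi\le v,\qquad \textstyle\sum_iv_i\le L^{3/2},\qquad \|\xi\|_\infty\le\rho .$$
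The rule $v=|H\xi|$ is feasible for $\rho=1$. A feasible affine rule has $v_i(0)=\frac12(v_i(\xi)+v_i(-\xi))\ge|(H\xi)_i|$ for all $\xi$. Thus $v_i(0)\ge\rho L$, which forces $\rho\le L^{-1/2}$.

The inventory problem of [3], however, is a network flow problem, as are its extensions to many warehouses, lead times and transshipments. We show that with nested information this structure rules out such losses.

**Uncertain network programs.** Consider a directed graph with $N$ nodes and $M$ arcs; parallel arcs are allowed. For a flow $f$, let $\operatorname{div}f$ be the vector of net outflows, and let $e_x$ be the unit vector of node $x$. An *uncertain network program* has the constraints
$$\operatorname{div}f=b+\sum_{\ell=1}^L\xi_\ell\delta_\ell(e_{p_\ell}-e_{q_\ell}),\qquad \underline f\le f\le\overline f,\qquad c^Tf\le F. \tag{1}$$
Here $\delta_\ell>0$, $p_\ell\ne q_\ell$, and $\xi$ ranges over the box $\|\xi\|_\infty\le\rho$. Bounds may be infinite and costs may have either sign. The quantities $b,\underline f,\overline f,F$ may depend on a vector $u$ of non-adjustable variables, with its own constraints and objective.

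In general $\xi_\ell$ is an uncertain *transfer* between two nodes. We speak of *demand uncertainty* when all $q_\ell$ equal one node $o$, which represents the outside world. This is the case in [3].

**Information bases.** Each arc $a$ has an information basis $I_a\subset\{1,\dots,L\}$, and $f_a$ may depend only on $(\xi_\ell)_{\ell\in I_a}$. Let
$$\mathcal A_\ell=\{a:\ell\in I_a\}$$
be the set of arcs that see $\xi_\ell$. We write $T$ for the number of distinct sets $\mathcal A_\ell$. The *width* $w$ is the least number of chains, under inclusion, into which these sets can be partitioned. The bases are *nested* if they are totally ordered by inclusion, which is equivalent to $w=1$. This covers a planner who forgets nothing, with arbitrary reporting delays or advance notice.

**Definition.** *$\mathrm{ARC}(\rho)$ is the set of $u$ for which some decision rules respecting the information bases satisfy (1) whenever $\|\xi\|_\infty\le\rho$. $\mathrm{AARC}(\rho)$ is the set of $u$ for which the rules can be taken affine. The AARC is tight within the factor $\Omega$ if*
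$$\mathrm{ARC}(\Omega\rho)\subset\mathrm{AARC}(\rho)\subset\mathrm{ARC}(\rho)\qquad\text{for all }\rho>0. \tag{2}$$

Under (2), the optimal value of the AARC at level $\rho$ lies between those of the ARC at levels $\rho$ and $\Omega\rho$. The same measure of quality is used in [3, Theorem 4.3] to compare the AARC with a semidefinite approximation of it.

**Main results.** Put $S=N+M+L$. We prove the following bounds on the worst-case factor for programs (1) with box uncertainty.

| Uncertainty | Information | Upper bound | Lower bound |
|---|---|---|---|
| demands | nested | $O(\log^2S)$ | $c(\log S/\log\log S)^2$ |
| demands | $T$ distinct sets $\mathcal A_\ell$ | $2T+1$ | $T/2$, with nested bases |
| demands | width $w$ | $O(\sqrt w\log^2S)$ | $\sqrt w$, for $w$ a power of 2 |
| transfers | width $w$ | $O(\sqrt w\log^4S)$ | those above |

A gap of order $(\log\log S)^2$ remains in the first row. We do not claim that the exponent 4 in the last row is sharp.

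**Earlier work.** Affine rules are optimal for scalar systems [5] and under certain lattice and supermodularity conditions [12]; see [16, 21] for recent work on exactness. Approximation guarantees are known for two-stage covering problems [4, 10] and, with piecewise affine rules, for multi-stage covering problems [20]. They concern nonnegative uncertain right hand sides, for which a box has a single worst scenario. They do not apply to balance equations with two-sided bounds.

Two-stage robust network problems are studied in [1, 17]. When all demands are revealed at once, logarithmic gaps between fixed and adaptive routing are known from flow–cut theorems [14] and oblivious routing [11, 18]. Indeed, take full information, symmetric capacities, $b=0$ and no cost constraint. Then the largest feasible level in (1) is the sparsest cut ratio for the ARC and the maximum concurrent flow for the AARC. Those results compare with a router that knows all the data, whereas we must compare with the best non-anticipative policy. We know of no earlier polylogarithmic guarantee for multi-stage networks.

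Our upper bound borrows exponential radii from Bartal [2], randomly signed bump functions from Rao [19], and first crossings of a noisy threshold from differential privacy [9]. The second lower-bound construction was suggested by the bound for threshold monitoring in [7]. Its analysis imitates the subtraction of a paraproduct in [8].

Section 2 reduces tightness to an inequality about shortest paths, and Section 3 proves that inequality. Section 4 contains the lower bounds. Section 5 applies the results to inventory networks.

## 2. Reduction to a routing inequality

Given arc lengths $\mu\ge0$, put $\|f\|_\mu=\sum_a\mu_a|f_a|$. Let $D_\ell$ be the $\mu$-distance from $p_\ell$ to $q_\ell$ using only arcs of $\mathcal A_\ell$, traversed in either direction.

A *routing of cost $W$* is a map $z$ from $[-1,1]^L$ to signed flows that respects the information bases and satisfies, for all $\xi$,
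$$\operatorname{div}z(\xi)=\sum_\ell\xi_\ell\delta_\ell(e_{p_\ell}-e_{q_\ell}),\qquad\|z(\xi)\|_\mu\le W.$$
If a routing exists, every $D_\ell$ is finite, because changing $\xi_\ell$ alone changes $z$ only on $\mathcal A_\ell$.

**Theorem 2.1.** *Suppose that for all lengths $\mu\ge 0$ and every routing of cost $W$,*
$$\sum_\ell\delta_\ell D_\ell\le\Gamma W. \tag{3}$$
*Then the AARC of (1) is tight within the factor $2\Gamma+1$.*

*Proof.* Let $r=(2\Gamma+1)\rho$. Fix $u\in\mathrm{ARC}(r)$, with decision rule $f(\cdot)$, and assume that $u\notin\mathrm{AARC}(\rho)$.

Write an affine rule as $f^0+\sum_\ell\xi_\ell\delta_\ell f^\ell$. It satisfies the balance equations and respects the bases exactly when
$$\operatorname{div}f^0=b,\qquad\operatorname{div}f^\ell=e_{p_\ell}-e_{q_\ell},\qquad\operatorname{supp}f^\ell\subset\mathcal A_\ell. \tag{4}$$
This system is solvable, using $f(0)$ and difference quotients of $f(\cdot)$.

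Write the finite arc bounds and the cost constraint as $s_i(f)\ge0$, where $s_i$ is affine with linear part $s_i'$. Consider all vectors $y$ such that
$$y_i\le s_i(f^0)-\rho\sum_\ell\delta_\ell|s_i'(f^\ell)|\quad\text{for all }i$$
for some solution of (4). They form a nonempty, downward closed polyhedron, which by assumption does not contain $0$. Hence some $\nu\ge0$ satisfies $\nu^Ty<0$ on this polyhedron.

Let $\nu_0$ be the multiplier of the cost constraint. Let $\nu_a^-,\nu_a^+$ be those of the lower and upper bounds on arc $a$, taken to be zero for infinite bounds. Put $\mu_a=\nu_a^-+\nu_a^+$ and $\Phi=\sum_i\nu_is_i$. Every solution of (4) satisfies
$$\Phi(f^0)<\rho\sum_\ell\delta_\ell\left(\|f^\ell\|_\mu+\nu_0|c^Tf^\ell|\right). \tag{5}$$
So $\Phi$ is bounded above, and therefore constant, on $\{\operatorname{div}f=b\}$. Consequently
$$\Phi(f)=\sigma+\pi^T(\operatorname{div}f-b)$$
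for a number $\sigma$ and a node vector $\pi$. Put $\pi_\ell=\pi(p_\ell)-\pi(q_\ell)$. Comparing linear parts gives
$$\nu_0c^Tf^\ell=\sum_a(\nu_a^--\nu_a^+)f^\ell_a-\pi_\ell .$$
Now choose each $f^\ell$ in (5) to be a unit flow along a shortest path. We get
$$\sigma<\rho\sum_\ell\delta_\ell\,(2D_\ell+|\pi_\ell|). \tag{6}$$

On the other hand, $0\le\Phi(f(\xi))=\sigma+\sum_\ell\xi_\ell\delta_\ell\pi_\ell$ whenever $\|\xi\|_\infty\le r$. Thus $\sum_\ell\delta_\ell|\pi_\ell|\le\sigma/r$.

Define $z(\xi)=(f(r\xi)-f(-r\xi))/(2r)$. Two numbers satisfying the same bound differ by at most the sum of their slacks, so
$$\|z(\xi)\|_\mu\le\frac{\Phi(f(r\xi))+\Phi(f(-r\xi))}{2r}=\frac\sigma r .$$
Hence $z$ is a routing of cost $\sigma/r$. By (3) and (6), $\sigma<\rho(2\Gamma+1)\sigma/r=\sigma$, a contradiction. □

## 3. Tightness of the affinely adjustable counterpart

Throughout this section we fix lengths $\mu$ and a routing $z$ of cost $W$. For a function $\varphi$ on the nodes and an arc $a=(x,y)$, put $\nabla_a\varphi=\varphi(x)-\varphi(y)$. Then $\varphi^T\operatorname{div}f=\sum_af_a\nabla_a\varphi$.

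**Testing a routing.** In ordinary flow duality, a node potential must vary slowly along every arc. Multiplying the potential by a random sign removes this requirement on the arcs that cannot learn the sign.

**Lemma 3.1.** *Let finitely many node functions $\varphi_k$ and arc sets $B_k$ satisfy*
$$\sum_{k:\,a\in B_k}(\nabla_a\varphi_k)^2\le\kappa^2\mu_a^2\qquad\text{for all arcs }a.$$
*Assign to some of the parameters $\ell$ an index $k(\ell)$ with $\mathcal A_\ell\subset B_{k(\ell)}$. Then*
$$\sum_{\ell\ \mathrm{assigned}}\delta_\ell\,|\varphi_{k(\ell)}(p_\ell)-\varphi_{k(\ell)}(q_\ell)|\le\kappa\sqrt{2\ln(2M)}\;W. \tag{7}$$

*Proof.* Take independent uniform signs $\epsilon_k$. For assigned $\ell$, set
$$\xi_\ell=\epsilon_{k(\ell)}\operatorname{sign}\big(\varphi_{k(\ell)}(p_\ell)-\varphi_{k(\ell)}(q_\ell)\big),$$
and set $\xi_\ell=0$ otherwise. The left hand side of (7) equals
$$\mathbf E\sum_k\epsilon_k\varphi_k^T\operatorname{div}z(\xi)=\sum_{k,a}\nabla_a\varphi_k\;\mathbf E[\epsilon_kz_a(\xi)].$$
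If $a\notin B_k$, then $a$ sees no parameter assigned to $k$. In that case $z_a(\xi)$ is independent of $\epsilon_k$ and the term vanishes. What remains is
$$\mathbf E\sum_az_a(\xi)Y_a,\qquad Y_a=\sum_{k:\,a\in B_k}\epsilon_k\nabla_a\varphi_k .$$
Since $Y_a=0$ when $\mu_a=0$, this is at most $W\,\mathbf E\max_{\mu_a>0}|Y_a|/\mu_a$. Finally, $\mathbf E\,e^{\theta Y_a/\mu_a}\le e^{\theta^2\kappa^2/2}$ for all real $\theta$, so the expected maximum is at most $\kappa\sqrt{2\ln(2M)}$. □

**Building potentials in the order of time.** Each parameter has its own distance function, and there are too many of these to use them all in Lemma 3.1. The next lemma converts them into functions with disjoint supports. Put
$$\Lambda=1+2\ln(10L).$$

**Lemma 3.2.** *Let $B_1\supset\dots\supset B_n$ be arc sets, with $n\le L$. Let node functions $g_t$ satisfy $|\nabla_ag_t|\le\lambda_a$ for $a\in B_t$. Given $R>0$, put $h=R/\Lambda$. There are random node functions $\varphi_1,\dots,\varphi_n$ with values in $[0,h]$ such that:*

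(i) *their supports are pairwise disjoint, and $|\nabla_a\varphi_t|\le\lambda_a$ for $a\in B_t$;*

(ii) *if $g_s(p)\ge R$ and $g_1(q),\dots,g_s(q)\le0$, then with probability at least $1/4$ some $t\le s$ has $\varphi_t(p)=h$ and $\varphi_t(q)=0$.*

*Proof.* Let $\eta_t$ be independent exponential variables of mean $2h$. Define
$$G_t=g_t-(R-h)+\eta_t,\qquad\varphi_t=\big(\min\{h,\;G_t,\;-G_1,\dots,-G_{t-1}\}\big)_+ .$$
If $\varphi_t(x)>0$, then $t$ is the first index with $G_t(x)>0$. So the supports are disjoint. An arc of $B_t$ belongs to all of $B_1,\dots,B_t$, so every function in the minimum varies along it by at most $\lambda_a$. This proves (i).

For (ii), let $\tau$ be the first index with $G_\tau(p)>-h$. Since $G_s(p)\ge h$, we have $\tau\le s$. Given $\tau=t$, the only condition on $\eta_t$ is that it exceed a fixed number. By the memoryless property, it exceeds that number by at least $2h$ with conditional probability at least $e^{-1}$. In that event $G_\tau(p)\ge h$, while $G_t(p)\le-h$ for $t<\tau$. Thus $\varphi_\tau(p)=h$.

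Also, $\varphi_\tau(q)=0$ unless some $\eta_t$ exceeds $R-h$. This has probability at most $Le^{-(R-h)/(2h)}=1/10$. It remains to note that $e^{-1}-1/10>1/4$. □

**Combining the scales.** Partition the parameters into $w$ chains, and discard those with $D_\ell=0$. A *group* consists of the parameters of one chain with $2R\le D_\ell<4R$, for one value $R\in\{2^j:j\in\mathbf Z\}$.

Within a group, number the parameters so that $\mathcal A_1\supset\dots\supset\mathcal A_n$, and put $B_t=\mathcal A_t$. Set
$$\lambda_a=\begin{cases}\mu_a,&\mu_a\ge R/N,\\0,&\text{otherwise.}\end{cases}$$
Let $d_t$ be the $\lambda$-distance within $\mathcal A_t$, truncated at $R$. Replacing $\mu$ by $\lambda$ shortens a simple path by less than $R$. Therefore
$$d_1\le\dots\le d_n,\qquad d_t(p_t,q_t)=R. \tag{8}$$

Suppose Lemma 3.2 is applied once in each group, with these $B_t$ and $\lambda$ and with a height $h\le R$. In each group, at most two of the resulting functions vary along a given arc $a$. When $a\in B_t$, the variation of $\varphi_t$ is at most $\min\{\mu_a,R\}$, and it is zero if $R>N\mu_a$. Summing over powers of two,
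$$\sum_{R\le N\mu_a}\min\{\mu_a,R\}^2\le\left(\tfrac43+1+\log_2N\right)\mu_a^2\le\mu_a^2\log_2(8N).$$
Thus, for every realization, the functions of all groups together satisfy the hypothesis of Lemma 3.1 with
$$\kappa^2=2w\log_2(8N). \tag{9}$$

**Theorem 3.1.** *For a network program (1) with demand uncertainty and arbitrary information bases, the AARC is tight within the factor $1+2\min\{T,\Gamma_0\}$, where*
$$\Gamma_0=32\,\big(1+2\ln(10L)\big)\sqrt{w\,\log_2(8N)\,\ln(2M)}.$$
*In particular, for nested bases the factor is $O(\log^2S)$.*

*Proof.* In each group, apply Lemma 3.2 to $g_t=d_t(\cdot,o)$. By (8), property (ii) applies to every pair $(p_s,o)$. When the event in (ii) occurs, assign parameter $s$ to the corresponding $\varphi_t$. This is allowed in Lemma 3.1, since $t\le s$ implies $\mathcal A_s\subset B_t$.

Each parameter $\ell$ is assigned with probability at least $1/4$. It then contributes $\delta_\ell h\ge\delta_\ell D_\ell/(4\Lambda)$ to (7). Taking expectations and using (9),
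$$\frac1{16\Lambda}\sum_\ell\delta_\ell D_\ell\le2\sqrt{w\log_2(8N)\ln(2M)}\;W.$$
This is (3) with $\Gamma=\Gamma_0$.

Next, let $\xi$ be the indicator vector of all parameters with a given set $\mathcal A_\ell=\mathcal A$. The flow $\frac12(z(\xi)-z(-\xi))$ is supported on $\mathcal A$ and has cost at most $W$. It sends $\delta_\ell$ units from each corresponding $p_\ell$ to $o$. By path decomposition, these parameters contribute at most $W$ to $\sum_\ell\delta_\ell D_\ell$. So (3) also holds with $\Gamma=T$. Apply Theorem 2.1. □

We have not tried to reduce the constants. For horizons of moderate length, $2T+1$ is the better bound.

**Uncertain transfers.** Here we use the estimate behind Bourgain's embedding theorem [6]; see [15, Section 15.7].

*For a set $Z$ of $k\ge2$ points there are an integer $Q=O(\log k)$ and a random subset $A\subset Z$, whose law does not depend on any metric, such that*
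$$\mathbf E\,|d(p,A)-d(q,A)|\ge d(p,q)/Q$$
*for every pseudometric $d\le R$ on $Z$ and all $p,q\in Z$. Here $d(\cdot,\emptyset)=R$.*

**Theorem 3.2.** *For every network program (1), with arbitrary pairs $(p_\ell,q_\ell)$ and information of width $w$, the AARC is tight within a factor $O(\Gamma_0\log^2(2L))=O(\sqrt w\log^4S)$.*

*Proof.* Let $Z$ consist of all $p_\ell$ and $q_\ell$. In each group, draw $A$ as above. Independently, draw uniformly one of the $4Q$ intervals $[r,r+R']$ of length $R'=R/(4Q)$ that subdivide $[0,R]$.

By (8), the expected number of these intervals lying between $d_s(p_s,A)$ and $d_s(q_s,A)$ is at least $(R/Q)/R'-2=2$. So the chosen interval lies between them with probability at least $1/(2Q)$.

Put $g_t=d_t(\cdot,A)-r$. These functions increase with $t$. On the event just described, one endpoint of the pair therefore has $g_s\ge R'$, and the other has $g_t\le0$ for all $t\le s$. Apply Lemma 3.2 with $R'$ in place of $R$, and continue as in Theorem 3.1. The height has decreased by the factor $4Q$ and the success probability by at most $2Q$. Hence (3) holds with $\Gamma=8Q^2\Gamma_0$. □

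## 4. Lower bounds

All examples in this section have demand uncertainty and are built from *links*. A link of length $\mu$ is a pair of opposite arcs with bounds $[0,\infty)$, unit cost $\mu$ and a common information basis. It can carry a signed flow $y$ at cost $\mu|y|$. A link of length zero is called a *tie*.

**Lemma 4.1.** *Suppose that in a network of links, for some fixed $b$, decision rules respecting the bases satisfy the balance equations at cost at most $W>0$ whenever $\|\xi\|_\infty\le1$. Then, with $F=W$, the AARC is not tight within any factor smaller than $W^{-1}\sum_\ell\delta_\ell D_\ell$.*

*Proof.* The ARC is feasible at level 1. If an affine rule (4) is feasible at level $\rho$, nonnegativity gives $f_a^0\ge\rho\sum_\ell\delta_\ell|f_a^\ell|$. Its cost at $\xi=0$ is then at least $\rho\sum_\ell\delta_\ell D_\ell$, and this cannot exceed $W$. □

**A doubling network.** In the first construction the distance between two terminals doubles at every step. Nevertheless, a nonlinear policy sends additional flow at each step at no additional cost. Put $n_i=2^{i+1}$.

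**Lemma 4.2.** *For each $m\ge1$ there is a network of size $O(4^m)$ with terminals $x,y$, a fixed balance vector $b^0$, and links labelled by steps $0,\dots,m$, such that:*

(i) *the distance from $x$ to $y$ through links of step at least $i$ is at least $n_i$;*

(ii) *whenever $|a_i|\le1/(2n_i)$ for $0\le i<m$, there is a flow of cost 1 with divergence $b^0+(\sum_ia_i)(e_x-e_y)$, whose values on links of step $i$ depend only on the $a_j$ with $j\le i$.*

*Proof.* For $0\le i\le m$, layer $i$ consists of paths $P_\omega$ from $x$ to $y$, indexed by $\omega\in\{+,-\}^i$, each with $n_i$ edges. All paths are internally disjoint. Only the edges of layer $m$ are actual links; they have length 1 and step $m$.

Number the vertices of each path starting from 0 at $x$. Fold $P_{\omega+}$ and $P_{\omega-}$ onto $P_\omega$ by mapping the vertices $4k,\dots,4k+4$ to
$$\begin{aligned}&2k,\ 2k+1,\ 2k,\ 2k+1,\ 2k+2&&\text{for }P_{\omega+},\\&2k,\ 2k+1,\ 2k+2,\ 2k+1,\ 2k+2&&\text{for }P_{\omega-}.\end{aligned}$$
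Join each interior vertex of layer $i+1$ to its image by a tie of step $i$.

For (i), fold all later layers onto layer $i$ and record the position of each vertex. This function is constant along ties of step at least $i$ and changes by 1 along unit links. It equals 0 at $x$ and $n_i$ at $y$.

For (ii), let $\alpha_i=2n_ia_i\in[-1,1]$. Define weights by $\theta_\emptyset=1$ and $\theta_{\omega\pm}=\theta_\omega(1\pm\alpha_i)/2$ for $|\omega|=i$. Let $\psi^i$ be the formal flow on layer $i$ whose values along $P_\omega$ are
$$(\theta_\omega/n_i)\,(1,-1,1,-1,\dots).$$
The two folds send the pattern $(1,-1,1,-1)$ to $(3,-1)$ and $(1,-3)$, respectively. So the image of $\psi^{i+1}$ on $P_\omega$ has the repeating pattern
$$\frac{\theta_\omega}{2n_i}\,(2+\alpha_i,\,-2+\alpha_i).$$
This is $\psi^i$ plus the constant flow $\theta_\omega a_i$. The whole image therefore has divergence $\operatorname{div}\psi^i+a_i(e_x-e_y)$.

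For each interior vertex $v$ of layer $i+1$, send $\operatorname{div}\psi^{i+1}(v)$ units along the tie from its image to $v$. These tie flows depend only on $a_0,\dots,a_i$, and together they have divergence
$$\operatorname{div}\psi^i+a_i(e_x-e_y)-\operatorname{div}\psi^{i+1}.$$
Put $\psi^m$ on the unit links. Its cost is $\sum_{|\omega|=m}\theta_\omega=1$. The divergences telescope to the required vector, with $b^0=\operatorname{div}\psi^0$. □

**An unfolding path.** The second construction produces a logarithmic loss with most distances of the same order of magnitude.

Let $n=3^K$. Take vertices $0,\dots,n$, with $o=n$, and unit links $t=\{t,t+1\}$ that see all parameters. For $0\le s<n$, parameter $\xi_s$ acts at vertex $s$, with $\delta_s=1$.

A *triadic interval* is a set $I=\{j3^k,\dots,(j+1)3^k-1\}$ of unit links. For each such $I$ with $|I|\ge3$, add ties $\{v,v+2\}$ among the vertices of $I$. These ties see the $\xi_s$ with $s<\min I$.

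**Lemma 4.3.** *In this network, $D_s\le2K+1$ for all $s$, and $\sum_sD_s\ge nK$. Moreover, there is a routing whose flows $z_t$ on the unit links satisfy*
$$\sum_t\big(|z_t(\xi)|-B\big)_+\le C_1\,n\,e^{-c_1B}\qquad\text{for all }B\ge0,\ \|\xi\|_\infty\le1, \tag{10}$$
*where $C_1,c_1>0$ are absolute constants.*

*Proof.* See the Appendix.

The two losses can be multiplied, which gives part (ii) of the next theorem.

**Theorem 4.1.** *There are network programs with demand uncertainty whose AARC is not tight within any factor smaller than:*

(i) *$T/2$, for any given $T$, with nested bases;*

(ii) *$c(\ln S/\ln\ln S)^2$, for arbitrarily large $S$, with nested bases, where $c>0$ is absolute;*

(iii) *$\sqrt w$, for any given width $w$ that is a power of 2, with $S=O(w^2)$.*

*Proof.* (i) Use Lemma 4.2 with $m=T$ and $o=y$. For $0\le i<T$, let $\xi_i$ act at $x$ with $\delta_i=1/(2n_i)$, and let it be seen by the links of step at least $i$. Then $W=1$ and $\sum_i\delta_iD_i\ge T/2$. Apply Lemma 4.1.

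(ii) Take $K$ large, and put
$$n=3^K,\qquad J=\lfloor K/\ln K\rfloor,\qquad\gamma=\lceil\log_2(J(2K+1))\rceil,\qquad R_j=n_{\gamma j}.$$
Choose $B\ge1$ with $B=O(\ln K)$ and $C_1e^{-c_1B}\le1/J$.

*The network.* For each round $j=1,\dots,J$, take a copy of the unfolding path, with its own parameters. In copy $j$, give the unit links length $R_j$ and all parameters the magnitude $\delta^{(j)}=1/(2BR_j)$. The copies share only the node $o$.

For each $t=0,\dots,n-1$, take one doubling network with $m=\gamma J+1$ and terminals $x_t,y_t$. It serves all rounds. Join vertex $t$ of copy $j$ to $x_t$, and vertex $t+1$ to $y_t$, by *connectors* of length $R_j/J$. Let $b$ be the sum of the vectors $b^0$ of the doubling networks.

*The information.* The links of copy $j$ keep their bases within round $j$ and also see all earlier rounds. The connectors of round $j$ see rounds $1,\dots,j$. A link of step $i$ in a doubling network sees the rounds $j$ with $\gamma j\le i$. All bases are initial segments of one ordering of the parameters, so they are nested.

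*The policy.* In round $j$, use the routing of Lemma 4.3 multiplied by $\delta^{(j)}$, with one modification. Let $\hat z_t$ be the projection of $z_t$ onto $[-B,B]$. Divert the amount $\delta^{(j)}\hat z_t$ from link $t$ through its two connectors and its doubling network, as the input $a_{\gamma j}$. This input is at most $1/(2R_j)$ in absolute value, as Lemma 4.2 requires. All other inputs are zero.

The doubling networks cost $n$ in total. The connectors cost at most $n/J$ per round. By (10), the flow left on the path links also costs at most $n/J$ per round. So we may take $W=3n$.

*The distances.* Consider parameter $s$ of round $j$, and a simple path to $o$ through links that see it. If the path uses a connector of a later round, its length is at least $R_{j+1}/J\ge(2K+1)R_j$. Otherwise it uses only copy $j$, its connectors and the doubling networks. By Lemma 4.2(i), crossing a doubling network costs at least $R_j$, the length of the parallel link in copy $j$.

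In both cases the length is at least $R_jD_s$, with $D_s$ as in Lemma 4.3. Summing over all rounds,
$$\sum_\ell\delta_\ell D_\ell\ge\frac{JnK}{2B}.$$
By Lemma 4.1 the factor is at least $JK/(6B)$, which is at least a constant times $(K/\ln K)^2$. Finally, $\gamma J=O(K)$ and $3^K\le S\le O(n4^{\gamma J}+JnK)$. Hence $\ln S=\Theta(K)$.

(iii) Let $H$ be a $w\times w$ Hadamard matrix. Take $w$ disjoint, oriented unit links that see all of $w$ parameters, with $\delta_\ell=1$. For each $\ell$, add ties that see only $\xi_\ell$ and join these links into one path from a new node $p_\ell$ to $o$, traversing link $k$ in the direction $H_{k\ell}$. The width is $w$, and $D_\ell=w$. Routing along these paths costs $\|H\xi\|_1\le w^{3/2}$. Lemma 4.1 gives the factor $w^2/w^{3/2}$. □

## 5. Example: an inventory network

**The model.** Consider one product, $I$ factories, $K$ warehouses and $H$ periods. Create a node $o$, a node for each factory $i$, a node $(i,t)$ for each factory and period, and a node $[k,t]$ for each warehouse and period. The arcs are as follows.

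- The arc $o\to i$ carries total production, bounded by the cumulative capacity $Q_i$.
- The arc $i\to(i,t)$ carries production in period $t$, with capacity $P_i(t)$ and cost $c_i(t)$.
- Shipment arcs lead from $(i,t)$ or $[k,t]$ to $[k',t']$, where $t'-t\ge0$ is the lead time. They have their own bounds and costs.
- The arc $[k,t]\to[k,t+1]$ carries stock, with lower and upper bounds and a holding cost. Here $[k,H+1]=o$.

The demand at $[k,t]$ lies within $\rho d^*_{kt}$ of its nominal value $d^*_{kt}>0$. Nominal demands and initial stocks enter $b$. Convex piecewise linear holding and backlog costs are represented by parallel arcs. With one warehouse, immediate delivery and production costs only, this is the model of [3, Section 5].

The shipments are the decisions and carry the prescribed information bases. They and the demands determine production and stocks through the balance equations. The other arcs can therefore be given the full basis without giving the planner any additional information.

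**The guarantee.** Theorem 3.1 yields the following tightness factors.

1. If the decision bases are nested, the factor is $O(\log^2S)$. This includes all four information bases tested in [3].
2. If the demands of each period are always reported together, the factor is at most $2H+1$, whatever the numbers of factories and warehouses.
3. Suppose each decision sees each warehouse's demand history with its own delay. The demands of one warehouse then form a chain, so $w\le K$ and the factor is $O(\sqrt K\log^2S)$.

**Comparison with Dynamic Programming.** With standard information, the natural dynamic program tracks at least $I+K$ state variables, and its discretization grows exponentially with that number. The AARC is a single LP of polynomial size [3]. By Theorem 3.1, if it cannot guarantee a cost $F$ at level $\rho$, then no policy with the same nested information can guarantee $F$ at level $\Omega\rho$, where $\Omega=O(\log^2S)$.

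## Appendix

**Proof of Lemma 4.3.** *Distances.* The ties that see $\xi_s$ belong to the triadic intervals contained in $\{s+1,\dots,n-1\}$. If $s_1,\dots,s_K$ are the ternary digits of $s$, there are $\sum_k(2-s_k)$ maximal such intervals. Each has odd length, and ties preserve parity. So a shortest path uses exactly one unit link in each, besides link $s$ itself. Thus
$$D_s=1+\sum_k(2-s_k),$$
which has maximum $2K+1$ and mean $K+1$.

*The routing.* Sending everything along the path puts the flow $U_t=\sum_{s\le t}\xi_s$ on link $t$. We correct this flow using the ties.

Suppose $y_I$ is supported on a triadic interval $I$, has sum zero, and depends only on the $\xi_s$ with $s<\min I$. The divergence of the flow $(-1)^ty_I(t)$ sums to zero over the even vertices of $I$, and also over the odd ones. This flow can therefore be replaced by a flow on the ties of $I$, and these ties have the required information.

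Put $Y_t(\xi)=(-1)^tU_t$. For any choice of such corrections we obtain a routing with $|z_t|=|X_t|$, where
$$X=Y(\xi)-\sum_Iy_I .$$

Write $\langle\cdot\rangle_I$ for the mean over $I$, and $\langle\cdot\rangle$ for the overall mean. For $|I|\ge3$, let $\Delta_IY$ equal $\langle Y\rangle_{I'}-\langle Y\rangle_I$ on each of the three children $I'$ of $I$, and zero outside $I$. Then $Y=\langle Y\rangle+\sum_I\Delta_IY$.

Extend $\xi$ by zero to all integers. Define a forecast $\tilde\xi^I$ by
$$\tilde\xi^I_s=\xi_s\quad(s<\min I),\qquad\tilde\xi^I_s=\xi_{s-2|I|}\quad(s\in I),$$
and by zero afterwards. The correction $y_I=\Delta_IY(\tilde\xi^I)$ has the required properties. By linearity,
$$X=\langle Y(\xi)\rangle+\sum_Id_I,\qquad d_I=\Delta_IY(\xi-\tilde\xi^I). \tag{11}$$

*Size of the terms.* For a triadic interval $I'$ with first element $j$, pairing consecutive terms gives
$$\sum_{t\in I'}Y_t(\xi)=(-1)^j\Big(\sum_{s<j}\xi_s+\sum_{s\in I',\ s\equiv j\ (\mathrm{mod}\ 2)}\xi_s\Big). \tag{12}$$
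In particular $|\langle Y(\xi)\rangle|\le1$.

For $\beta\in\{0,1\}$, let $\chi_{I',\beta}$ be the indicator of $\{s\in I':s\equiv\beta \pmod 2\}$ minus its translate by $-6|I'|$. Since $\xi-\tilde\xi^I$ vanishes before $I$, formula (12) gives
$$\|d_I\|_\infty\le2\sum_{I'\text{ child of }I}\ \sum_\beta\frac{|\chi_{I',\beta}^T\xi|}{|I'|}. \tag{13}$$

*Almost orthogonality.* Consider the vectors $|I'|^{-1/2}\chi_{I',\beta}$. Take two of them, with intervals $I',I''$ such that $|I''|=3^{-k}|I'|$ and $k\ge0$. Their inner product is at most $2\cdot3^{-k/2}$ in absolute value.

The vector belonging to $I''$ has sum zero and is supported on one parity class. So the inner product vanishes unless an endpoint of $I'$ or of $I'-6|I'|$ lies within distance $7|I''|$ of $I''$. For each vector, this leaves $O(1)$ partners of each size, smaller or larger. The Gram matrix thus has bounded absolute row sums, and hence bounded norm. It follows that
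$$\sum_{I',\beta}|I'|^{-1}(\chi_{I',\beta}^T\zeta)^2\le C\|\zeta\|_2^2\qquad\text{for every finitely supported }\zeta. \tag{14}$$

Fix a triadic interval $I_0$. The terms $d_I$ with $I\subset I_0$ are mutually orthogonal, and the other terms of (11) are constant on $I_0$. For $I\subset I_0$, the right hand side of (13) involves only coordinates of $\xi$ in one window of length $3|I_0|$. Apply (14) to the restriction of $\xi$ to that window. This gives, for an absolute constant $C_2$,
$$\big\langle(X-\langle X\rangle_{I_0})^2\big\rangle_{I_0}\le C_2^2. \tag{15}$$

*Tails.* We finish with the stopping argument of John and Nirenberg [13]. Consider the maximal triadic subintervals of $I_0$ whose mean differs from $\langle X\rangle_{I_0}$ by more than $2C_2$. By (15), they cover at most a quarter of $I_0$. By (15) applied to their parents, their means differ from $\langle X\rangle_{I_0}$ by at most $(2+\sqrt3)C_2<4C_2$. Outside these subintervals, $|X_t-\langle X\rangle_{I_0}|\le2C_2$.

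Iterating from the whole path shows that, for every integer $k\ge0$,
$$\#\{t:|X_t|>1+4C_2k\}\le4^{-k}n .$$
Integrating this tail bound gives (10). □
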